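# PAC-Bayesian Fairness Guarantees Transfer from Stochastic to Small Deterministic Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAC-Bayesian theory certifies the risk and the fairness of a stochastic classifier. Existing ways of removing the randomness need margins or smoothness, can change the group risks by a constant, or cut the input space into polynomially many cells. We show that a small deterministic classifier inherits the stochastic guarantee whenever one feature is continuous.

Consider $k$ group risks and any posterior learned from $m$ examples. Reusing these examples, a polynomial-time algorithm selects $O(kN\log m)$ voters and assigns each to an interval of that feature. On a group with $m_j$ examples, the true risk changes by only $\widetilde O\big(\sqrt{(1+\mathrm{KL}/N)/m_j}\big)$. This holds for any number of classes and groups. For binary voters, a variant returns an ordinary weighted majority vote of voters and decision stumps.

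For classifiers that assign voters to intervals, we prove that the rate is optimal up to logarithmic factors. We also prove that randomness at training time is necessary: a deterministic conversion must pay $k$ times the KL-divergence.

## 1 Introduction

Fair learning algorithms often return stochastic classifiers, while many applications require a reproducible decision. For accuracy alone, PAC-Bayesian theory has a classical remedy: the majority vote errs at most twice as often as the Gibbs classifier (Langford & Shawe-Taylor, 2002). A group fairness measure is a difference of risks, so this inequality does not control it.

Bastian et al. (2026a) brought this obstacle forward. They learn a posterior by minimizing a bound on the risk and the fairness of the Gibbs classifier, and then transfer the bound to the majority vote. The transfer has a cost that does not vanish with the sample size. Their work raises a basic question: *can every certified stochastic classifier be replaced by a simple deterministic one with essentially the same guarantees, without new data?*

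We answer this question positively, for every hypothesis set and every posterior, provided that some score of the input has no atoms. The difficulty is that the voters were fitted to the sample that we must reuse. A union bound over a combination of $n$ voters pays their complexity $n$ times. We show that the overfitting of a voter is controlled by a *measure* on the score axis, whose average total mass is about the KL-divergence. We then assign voters to intervals in a way that preserves the empirical risks and is random enough to average this overfitting out. The KL-divergence ends up divided by the number of voters per group.

**Organization of the paper.** Section 2 fixes the setting, and Section 3 discusses fairness measures and earlier work. Section 4 states the guarantees, which are achieved by the algorithm of Section 5. Section 6 gives the lower bounds. The longer proofs are in the appendices.

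## 2 Supervised Classification Setting

### 2.1 Setting and Notations

An example $z$ consists of an input $x$, a label, and any number of sensitive attributes. The learning sample is $S=(z_1,\dots,z_m)\sim\mathcal D^m$, with $m\ge2$. We fix $k$ events $A_1,\dots,A_k$ of positive probability, which may overlap, and $k$ losses $\ell_1,\dots,\ell_k$ with values in $[0,1]$. The true and empirical risks of a classifier $h$ are
$$
R_j(h):=\mathbb E\big[\ell_j(h(x),z)\mid z\in A_j\big],\qquad
\widehat R_j(h):=\frac1{m_j}\sum_{i:\,z_i\in A_j}\ell_j(h(x_i),z_i),
$$
where $m_j$ counts the examples in $A_j$. Indices with $m_j=0$ are ignored.

We also fix a real-valued **score** $s(x)$, such as a continuous feature, and assume that $s(x)$ has no atoms under $\mathcal D$. Some assumption of this kind is needed, since no deterministic classifier can imitate a coin on a one-point input space. The score need not be informative and need not involve the sensitive attributes.

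A **gated classifier of size $n$** partitions $\mathbb R$ into at most $n$ intervals and assigns a voter $h_I$ to each interval $I$. It predicts $h_I(x)$ when $s(x)\in I$.

Throughout, $\delta\in(0,1)$ and
$$\Lambda:=\ln(4km/\delta).$$
The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\widetilde O$ hides powers of $\Lambda$. We set $\operatorname{sign}(0)=-1$ and assume that all maps are jointly measurable.

### 2.2 Classical PAC-Bayesian Theory

Let $\pi$ be a prior on a hypothesis set $\mathcal H$, chosen independently of $S$. Given a posterior $\rho$, the Gibbs classifier $G_\rho$ draws a new $h\sim\rho$ for each prediction, so that $R_j(G_\rho)=\mathbb E_{h\sim\rho}R_j(h)$.

**Theorem 2.1** (Seeger, 2002; Maurer, 2004; with a union bound). *With probability at least $1-\delta$ over $S$, for all $\rho$ and all $j$ with $m_j\ge8$,*
$$
\mathrm{kl}\big(\widehat R_j(G_\rho)\,\|\,R_j(G_\rho)\big)\le\frac1{m_j}\Big[\mathrm{KL}(\rho\|\pi)+\ln\frac{2k\sqrt{m_j}}\delta\Big],
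$$
*where $\mathrm{kl}$ is the KL-divergence between Bernoulli distributions.*

We write $[R_j^\downarrow,R_j^\uparrow]$ for the resulting confidence interval, taken to be $[0,1]$ if $m_j<8$.

## 3 Group Fairness Setting

### 3.1 Fairness Measures

Following Bastian et al. (2026a), a *fairness risk* is a discrepancy
$$\mathrm{RF}_{ab}(h):=|R_a(h)-R_b(h)|.$$
For Demographic Parity, the events are the groups and each loss indicates a given prediction. For Equal Opportunity and Equalized Odds, the events are intersections of a group and a class. The prediction risk is one more index, whose event is the whole space. Additional classes or groups only increase $k$.

### 3.2 Guarantees for Deterministic Classifiers

**The partition bound.** Building on Leblanc & Germain (2025), Bastian et al. (2026a, Sec. 4.3) bound the fairness risk of the majority vote. Take a Categorical posterior, and let $\tilde\alpha$ be the larger side of the most balanced partition of its weights. If $B\ge0$ is their bound for the Gibbs classifier, their bound for the vote simplifies to $(B+1-\tilde\alpha)/\tilde\alpha$. When the weights can be split evenly, this is at least $1$ for every $m$.

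**Other PAC-Bayesian approaches.** Disintegrated bounds certify a single draw $h\sim\rho$ (Viallard et al., 2024; Bastian et al., 2026b). Every such draw can be maximally unfair while $G_\rho$ is fair (Bastian et al., 2026a, Sec. 4.1). Other analyses of deterministic predictors rely on margins (Larsen & Schalburg, 2025) or on smoothness (Lemire Paquin et al., 2026).

**Fixing the randomness on cells.** Cotter et al. (2019) and Wu et al. (2022) partition the input space and fix the randomness of the classifier on each cell. Noarov & Roth (2026) and Casacuberta et al. (2026) use this idea as well. With pairwise independent choices on $n$ cells, even a fair coin is imitated with standard deviation at least $1/(2\sqrt n)$. Reaching the PAC-Bayesian accuracy $\sqrt{\mathrm{KL}/m}$ in this way takes on the order of $m/\mathrm{KL}$ cells. Our size is polylogarithmic in $m$.

**Purification and rounding.** For known atomless distributions, randomization can be removed exactly (Dvoretzky et al., 1951), and with few cuts when there are two actions (Hobby & Rice, 1965; Stromquist & Woodall, 1985). Our algorithm borrows three ideas:

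- Alternating linear elimination with bisection is the necklace-splitting method of Alon & Graur (2021).
- Obtaining a partial coloring by projecting a Gaussian vector is due to Rothvoss (2017).
- Balancing known quantities while keeping unknown ones concentrated is the theme of Bansal (2019) and Harshaw et al. (2024).

These works do not consider voters that depend on the sample.

## 4 Fairness Generalization Bounds

### 4.1 Deterministic Classifiers

Our main result compares the *true* risks of the deterministic and stochastic classifiers.

**Theorem 4.1.** *There is a randomized algorithm that, given $S$, $\pi$, $\rho$, $\delta$ and an integer $N\ge1$, returns a gated classifier $g$ of size at most $kN(1+200\lceil\log_2m\rceil)$ with the following properties.*

*(i) For every input $x$, the voter that $g$ uses at $x$ has distribution $\rho$.*

*(ii) With probability at least $1-\delta$ over $S$, the following holds for every $\rho$ with $\mathrm{KL}(\rho\|\pi)<\infty$. With probability at least $1-\delta$ over the draws of the algorithm, for all $j$,*
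$$
|R_j(g)-R_j(G_\rho)|\le\varepsilon_j:=C\Lambda\sqrt{\frac{\mathrm{KL}(\rho\|\pi)/N+\Lambda}{m_j}} .
$$
*The algorithm draws $m$ voters from $\rho$ and evaluates $d\rho/d\pi$ on them. It then solves, in expectation, $O(\log m)$ convex quadratic programs of size polynomial in $m$, $k$ and $N$.*

*Proof.* See Appendix A.5. ∎

All randomness is used at training time. By (i), each individual has the same chance of each decision as under $G_\rho$. By (ii), the single classifier that is deployed also reproduces the group risks.

**Corollary 4.2.** *With probability at least $1-2\delta$ over $S$, for every $\rho$ as above, with probability at least $1-\delta$ over the draws, for all $j,a,b$,*
$$
R_j(g)\le R_j^\uparrow+\varepsilon_j,\qquad
\mathrm{RF}_{ab}(g)\le\max\{R_a^\uparrow-R_b^\downarrow,\;R_b^\uparrow-R_a^\downarrow\}+\varepsilon_a+\varepsilon_b .
$$

*Proof.* Theorems 2.1 and 4.1 place each $R_j(g)$ in $[R_j^\downarrow-\varepsilon_j,R_j^\uparrow+\varepsilon_j]$. ∎

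For any $\eta\in(0,1]$, taking $N=\lceil C^2\Lambda^2/\eta^2\rceil$ gives size $\widetilde O(k/\eta^2)$ and
$$
\varepsilon_j\le\eta\sqrt{\mathrm{KL}(\rho\|\pi)/m_j}+C\Lambda^{3/2}/\sqrt{m_j}.
$$
Determinism thus costs an arbitrarily small multiple of the usual complexity term, plus a term that does not depend on the model. Any other valid bound on $G_\rho$ transfers in the same way.

### 4.2 Specialization to Weighted Majority Votes

Assume now that the voters take values in $\{-1,+1\}$. The gate can then be replaced by decision stumps inside an ordinary vote,
$$
H(x)=\operatorname{sign}\Big(\sum_{i=1}^r\alpha_ih_i(x)+c_0+\sum_{a=1}^{p}c_a\operatorname{sign}\big(s(x)-t_a\big)\Big).\tag{1}
$$
Let $D_2(\rho\|\pi):=\ln\mathbb E_\rho[d\rho/d\pi]$ be the Rényi divergence of order two. It equals $2\,\mathrm{KL}(\rho\|\pi)$ for Gaussians with the same covariance, and is at most $\ln|\mathcal H|$ for a uniform prior.

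**Theorem 4.3.** *A randomized polynomial-time algorithm returns a vote (1) with $r\le C(k+N)$ voters drawn from $\rho$ and $p\le CkN(k+N)\ln m$ stumps. With the quantifiers of Theorem 4.1(ii), for posteriors with finite $D_2$,*
$$
|R_j(H)-R_j(G_\rho)|\le C\Lambda\sqrt{\frac{D_2(\rho\|\pi)/N+\Lambda}{m_j}}\qquad\text{for all }j .
$$

*Proof.* See Appendix A.6. ∎

Bastian et al. (2026a) fix binary base classifiers $f_1,\dots,f_n$. They learn a Categorical, Dirichlet or unit-variance Gaussian posterior on the weights of a vote, with parameter $\alpha$. In this setting the learned weights can be kept.

**Corollary 4.4.** *For these three families, one can add $Ckn^2\ln m$ stumps and a bias to $\sum_i\alpha_if_i$ so that, with the quantifiers of Theorem 4.1(ii), the resulting vote satisfies $|R_j(H)-R_j(G_\rho)|\le C\Lambda^{3/2}/\sqrt{m_j}$ for all $j$.*

*Proof.* See Appendix A.7. ∎

The cost of this transfer tends to zero for every $\alpha$, and no partition problem has to be solved.

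## 5 A Fair Self-Bounding Algorithm

### 5.1 Localizing the Overfitting

For an interval $I$, let $P_j(I)$ and $\widehat P_j(I)$ be the true and empirical probabilities of $s(x)\in I$ given $A_j$, and let $\mu_j:=P_j+\widehat P_j$. Define $R_j(h;I)$ and $\widehat R_j(h;I)$ by multiplying the loss by $\mathbf 1[s(x)\in I]$. The *local gap*
$$\xi_j(h;I):=R_j(h;I)-\widehat R_j(h;I)$$
is additive in $I$ and satisfies $|\xi_j(h;I)|\le\mu_j(I)$.

**Lemma 5.1.** *To every classifier $h$ and index $j$ one can attach a measure $\nu_{j,h}$ on $\mathbb R$, depending on $S$ and $\mathcal D$ and of total mass $W_j(h)\le2m$, with the following properties.*

*(i) If $h$ does not depend on $S$, then $\mathbb E_S\,e^{W_j(h)}\le e$.*

*(ii) With probability at least $1-\delta/2$, the sample scores are distinct and, for all $j$, all $h$ and all intervals $I$,*
$$
P_j(I)\le2\widehat P_j(I)+\frac{C\Lambda}{m_j},\qquad
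m_j\,\xi_j(h;I)^2\le C\mu_j(I)\big(\nu_{j,h}(I)+\Lambda\big).\tag{2}
$$

*Proof.* See Appendix A.1. ∎

We call $S$ **regular** if it satisfies (ii). By (i) and the usual change of measure, $\mathbb E_{h\sim\rho}W_j(h)\le\mathrm{KL}(\rho\|\pi)+C\Lambda$ for all $\rho$, with high probability. Inequality (2) charges each interval only its own share of this total. The learner does not know the shares.

### 5.2 Balanced Rounding

We are given classifiers $v_1,\dots,v_m$ and positive numbers $T_1,\dots,T_m$ with average $\bar T$. The number $T_u$ will be a known upper bound on $\max_jW_j(v_u)$.

**Tables.** Consider a partition of $\mathbb R$ into $n$ possibly empty intervals, called *blocks*. A *table* is an array $w_{I,u}\ge0$ with $\sum_uw_{I,u}=1$ for every block $I$. Its risks are
$$R_j(w):=\sum_{I,u}w_{I,u}R_j(v_u;I),$$
and $\widehat R_j(w)$ is defined likewise. Its *excess* $\kappa$ is the number of positive entries minus $n$. At most $\kappa$ blocks mix several classifiers. All our tables satisfy
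$$\sum_{I,u}w_{I,u}T_u=n\bar T.\tag{3}$$

**Lemma 5.2.** *Let $V\subseteq\mathbb R^q$ be a subspace of codimension at most $q/16$. There is a symmetric random vector $\zeta\in V\cap[-1,1]^q$ with at most $q/4$ coordinates in $(-1,1)$ and such that $\mathbb E\,e^{\langle\theta,\zeta\rangle}\le e^{256\|\theta\|^2}$ for all $\theta$. Sampling it takes at most two Euclidean projections in expectation.*

*Proof.* See Appendix A.2. ∎

**The thinning step.** Suppose that $\kappa>200k$. Call a positive entry *light* if $w_{I,u}T_u\le2n\bar T/\kappa$. In each block, form as many disjoint pairs of light entries as possible. Write the $i$-th pair as $(w_i,w_i')$ with $w_i\le w_i'$, and replace it by
$$(w_i+\zeta_iw_i,\;w_i'-\zeta_iw_i).$$
The vector $\zeta$ is drawn from Lemma 5.2. The subspace $V$ is given by $k+2$ equations: the empirical risks $\widehat R_j(w)$ are unchanged, (3) is preserved, and $\sum_i\zeta_i=0$.

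**Lemma 5.3.** *The thinning step is well defined. The new table $w^+$ has mean $w$ and excess at most $15\kappa/16$. For every real array $\theta$,*
$$
\mathbb E\exp\langle w^+-w,\theta\rangle\le\exp\Big(512\sum_{\text{light}}w_{I,u}^2\theta_{I,u}^2\Big).\tag{4}
$$

*Proof.* See Appendix A.3. ∎

**The blocks.** Let $F(t):=\frac1k\sum_j\widehat P_j((-\infty,t))$ and $L:=\lceil\log_2m\rceil$. For $l=0,\dots,L$, put
$$n_l:=kN2^l,\qquad\beta_l:=k/n_l=2^{-l}/N.$$
The blocks of level $l$ are the preimages under $F$ of the intervals $[a/n_l,(a+1)/n_l)$, $0\le a<n_l$, the last one being closed. Each block of level $l<L$ is the union of two blocks of level $l+1$.

> **Algorithm 1 (Balanced rounding).**
> **Input:** $S$, classifiers $v_1,\dots,v_m$, numbers $T_1,\dots,T_m$, integer $N$.
> 1. Set $w_{I,u}=1/m$ on every block of level $0$.
> 2. For $l=0,\dots,L$:
>    - if $l\ge1$, give each block of level $l$ the weights of its parent;
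>    - while $\kappa>200kN$, apply the thinning step.
> 3. Independently for each block $I$ of level $L$, draw $u$ with probability $w_{I,u}$ and assign $v_u$ to $I$.
>
> **Output:** the resulting gated classifier $g$.

**Proposition 5.4.** *Algorithm 1 performs $O(\log m)$ thinning steps. Its output has size at most $kN(1+200L)$, and the index used at any given input is uniform on $\{1,\dots,m\}$.*

*Suppose moreover that $S$ is regular and that $T_u\ge\max\{\bar T/2,\,W_j(v_u)\}$ for all $u,j$. Then, with probability at least $1-\delta/4$, for all $j$,*
$$
\Big|R_j(g)-\frac1m\sum_uR_j(v_u)\Big|\le C\Lambda\sqrt{\frac{\bar T/N+\Lambda}{m_j}} .
$$

*Proof.* See Appendix A.4. ∎

**The complete procedure.** First learn $\rho$ on all of $S$, for instance by minimizing the stochastic objective of Bastian et al. (2026a). Then draw $h_1,\dots,h_m$ independently from $\rho$ and set
$$
t_u:=\min\Big\{2m,\;\ln^+\frac{d\rho}{d\pi}(h_u)\Big\}+3\Lambda,\qquad T_u:=t_u+\frac1m\sum_{u'}t_{u'} .\tag{5}
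$$
Finally, run Algorithm 1 with $v_u=h_u$.

## 6 Lower Bounds

A *conversion rule of size $n$* maps $(S,\rho)$ to a gated classifier of size $n$ whose voters lie in the support of $\rho$. It knows the whole problem except $\mathcal D$. Its *error* is $\max_j|R_j(g)-R_j(G_\rho)|$.

**Theorem 6.1.** *Let $k\le n\le m$ and $C\ln(2k)\le K\le m/k$. There are a finite $\mathcal H$, a prior, and $k$ disjoint groups with the zero-one loss such that the following holds. For every randomized rule of size $n$, there is a distribution with an atomless score and groups of mass $1/k$ for which, with probability at least $c$ over $S$, some $\rho$ with $\mathrm{KL}(\rho\|\pi)\le K$ forces an error of at least*
$$
c\sqrt{\frac{1+kK/n}{m/k}}
$$
*with probability at least $c$.*

*Proof.* See Appendix B.1. ∎

Here $m_j$ is of order $m/k$. For $n\ge Ck\ln m$, Theorem 4.1 with $N$ of order $n/(k\ln m)$ therefore has the optimal rate, up to logarithmic factors.

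Bastian et al. (2026a) seek a classifier that is a deterministic function of $\rho$, with a guarantee valid for all posteriors at once. For conversion rules, this requirement has a price.

**Theorem 6.2.** *Let $k\ge2$, $K\ge C\ln m$ and $m\ge k^3K$. There are a set $\mathcal H$ of binary voters with $\ln|\mathcal H|\le2K$, a uniform prior, and $k+1$ risks on the whole population such that the following holds. For every deterministic rule of size at most $m/2$, there is a distribution with an atomless score for which, with probability at least $1/2$ over $S$, some $\rho$ with $\mathrm{KL}(\rho\|\pi)\le K$ forces an error of at least $c\sqrt{kK/m}$.*

*Conversely, for every finite $\mathcal H$, some deterministic rule of size $O(k\log m)$ satisfies $|R_j(g)-R_j(G_\rho)|=\widetilde O\big(\sqrt{k(1+\ln|\mathcal H|)/m_j}\big)$ for all $\rho$ and $j$, with probability at least $1-\delta$.*

*Proof.* See Appendix B.2. ∎

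## 7 Conclusion

Given one continuous score, the PAC-Bayesian guarantees on risk and fairness pass from any Gibbs classifier to a deterministic classifier of nearly linear size in the number of risks. For binary voters they also pass to a small weighted majority vote. No margin condition and no second sample are needed.

Our constants and logarithmic factors are not optimized, and we make no numerical claims. The additive term of order $m_j^{-1/2}$, which Theorem 6.1 shows to be unavoidable in general, hides the fast rates of Theorem 2.1 for risks near zero. The lower bounds concern gated classifiers. The optimal size of the vote (1) remains open, as does replacing $D_2$ by $\mathrm{KL}$ in Theorem 4.3.

## A Proofs of the Main Results

### A.1 Proof of Lemma 5.1

Fix $j$ and condition on which examples belong to $A_j$. These $m_j$ examples are then i.i.d. from $\mathcal D(\cdot\mid A_j)$. Partition $\mathbb R$ into $m_j$ intervals of $P_j$-mass $1/m_j$, called *cells*. A *grid interval* is a nonempty union of consecutive cells.

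**The measure.** For a grid interval $J$ and $\lambda\in[-1,1]\cap m_j^{-1}\mathbb Z$, put
$$
\Gamma(J,\lambda):=m_j\big(\lambda\,\xi_j(h;J)-\lambda^2P_j(J)\big)-\ln(3m_j^3).
$$
There are at most $3m_j^3$ pairs $(J,\lambda)$. Let $M_a$ be the maximum of $\sum\Gamma(J,\lambda)$ over all collections of pairs whose intervals are disjoint and lie in the first $a$ cells. The empty collection is allowed, so $0=M_0\le M_1\le\cdots$.

Let $\nu_{j,h}$ place mass $M_a-M_{a-1}$ at a point of cell $a$. Then $W_j(h)=M_{m_j}\le m_j\mu_j(\mathbb R)\le2m$. If $J$ consists of cells $a+1,\dots,b$, then $M_b\ge M_a+\Gamma(J,\lambda)$. Hence
$$\Gamma(J,\lambda)\le\nu_{j,h}(J).\tag{6}$$

**Part (i).** Fix a collection of $q$ pairs with disjoint intervals. Define
$$f(z):=-\sum_{(J,\lambda)}\lambda\,\ell_j(h(x),z)\,\mathbf 1[s(x)\in J].$$
Then $|f|\le1$ and $\mathbb Ef^2\le\sum\lambda^2P_j(J)$. Since $e^t\le1+t+t^2$ on $[-1,1]$, we have $\mathbb Ee^{f}\le\exp(\mathbb Ef+\mathbb Ef^2)$. By independence, $\mathbb E\exp\sum\Gamma(J,\lambda)\le(3m_j^3)^{-q}$. There are at most $(3m_j^3)^q/q!$ such collections, so $\mathbb Ee^{W_j(h)}\le\sum_q1/q!=e$.

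**Part (ii).** The scores are almost surely distinct. By Chernoff bounds and a union bound, with probability at least $1-\delta/2$, all $j$ and all grid intervals $J$ satisfy
$$
P_j(J)\le2\widehat P_j(J)+C\Lambda/m_j,\qquad\widehat P_j(J)\le2P_j(J)+C\Lambda/m_j .
$$
This event does not involve $h$. On it, every cell has $\mu_j$-mass at most $C\Lambda/m_j$.

Let $I$ be any interval, and let $J$ be the possibly empty union of the cells contained in $I$. The set $I\setminus J$ meets at most two cells. This gives the first inequality of (2), and also
$$m_j\xi_j(h;I\setminus J)^2\le m_j\mu_j(I\setminus J)^2\le C\Lambda\mu_j(I).$$
If $J$ is nonempty, let $\lambda$ be the admissible value nearest to $\xi_j(h;J)/(2\mu_j(J))\in[-\frac12,\frac12]$. Using $P_j\le\mu_j$ and completing the square,
$$
\Gamma(J,\lambda)\ge\frac{m_j\xi_j(h;J)^2}{4\mu_j(J)}-1-\ln(3m_j^3).
$$
By (6), $m_j\xi_j(h;J)^2\le C\mu_j(I)(\nu_{j,h}(I)+\Lambda)$. Combining the bounds on $J$ and $I\setminus J$ proves (2). ∎

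### A.2 Proof of Lemma 5.2

Let $\Pi$ be the Euclidean projection onto the polytope $V\cap[-1,1]^q$. It is odd and $1$-Lipschitz. Let $\gamma$ be a standard Gaussian vector and put $\zeta^0:=\Pi(16\gamma)$. Let $f$ be the number of coordinates of $\zeta^0$ in $(-1,1)$.

The preimages under $\Pi$ of the relative interiors of the faces are finitely many convex sets that partition $\mathbb R^q$. On each of them, $\Pi$ is the orthogonal projection onto the affine hull of the face. Hence, almost everywhere, $\operatorname{div}\Pi$ is the dimension of that face (compare Meyer & Woodroofe, 2000). The face of $\zeta^0$ has dimension at least $f-q/16$. Gaussian integration by parts gives
$$
16\,\mathbb E[f-q/16]\le16\,\mathbb E(\operatorname{div}\Pi)(16\gamma)=\mathbb E\langle\gamma,\zeta^0\rangle\le\mathbb E\|\gamma\|_1\le q .
$$
Thus $\mathbb Ef\le q/8$, and the event $\{f\le q/4\}$ has probability at least $1/2$. Let $\zeta$ be $\zeta^0$ conditioned on this event, obtained by rejection sampling. The event is invariant under $\gamma\mapsto-\gamma$, so $\zeta$ is symmetric.

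A centered $a$-Lipschitz function $\varphi$ of $\gamma$ satisfies $\mathbb Ee^{\varphi}\le e^{a^2/2}$ (Boucheron et al., 2013, Th. 5.5). Therefore $\chi:=\mathbb E\cosh\langle\theta,\zeta^0\rangle\le e^{128\|\theta\|^2}$. Since $\cosh-1\ge0$,
$$
\mathbb Ee^{\langle\theta,\zeta\rangle}=\mathbb E\cosh\langle\theta,\zeta\rangle\le1+2(\chi-1)\le\chi^2\le e^{256\|\theta\|^2}.\qquad∎
$$

### A.3 Proof of Lemma 5.3

By (3), at most $\kappa/2$ positive entries are not light. So there are at least $n+\kappa/2$ light entries. At most one per block is unpaired, so the number of pairs is $q\ge\kappa/4>50k\ge16(k+2)$. Lemma 5.2 therefore applies.

The update keeps entries nonnegative, preserves the sum in each block, and creates no positive entry. It has mean zero because $\zeta$ is symmetric.

Let $q_+$, $q_-$ and $q_0$ count the coordinates of $\zeta$ equal to $1$, equal to $-1$, and in between. The equation $\sum_i\zeta_i=0$ gives $q_+\le q_-+q_0$. Hence $2q_-\ge q-2q_0\ge q/2$. Each coordinate equal to $-1$ removes a positive entry, so the excess drops by at least $q/4\ge\kappa/16$.

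Finally, let $\theta_i,\theta_i'$ be the values of $\theta$ on the $i$-th pair. Then $\langle w^+-w,\theta\rangle=\sum_i\zeta_iw_i(\theta_i-\theta_i')$, and
$$w_i^2(\theta_i-\theta_i')^2\le2(w_i\theta_i)^2+2(w_i'\theta_i')^2.$$
Lemma 5.2 now gives (4). ∎

### A.4 Proof of Proposition 5.4

**Steps, size and marginals.** Passing to the next level doubles $\kappa$ and both sides of (3), and changes no risk. Level $0$ starts with $\kappa\le kNm$. Every later level starts with $\kappa\le400kN$. By Lemma 5.3, there are $O(\log m)$ thinning steps in total.

A block with a single positive entry passes its classifier to all its descendants. Hence only mixed blocks need to be split, and each level ends with at most $200kN$ of them. The size is therefore at most $kN+200kNL$.

The weights at a fixed input form a martingale starting from the uniform vector. This proves the claim on the marginals.

**Local gaps.** Fix $j$, and write $\xi_{I,u}:=\xi_j(v_u;I)$ and $\nu_{I,u}:=\nu_{j,v_u}(I)\le T_u$. Let $I$ be a block of level $l$. If $t\le t'$ are its extreme sample scores, then $\widehat P_j([t,t'))\le k(F(t')-F(t))\le\beta_l$. Thus
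$$
\widehat P_j(I)\le\beta_l+1/m_j,\qquad\mu_j(I)\le3\beta_l+C\Lambda/m_j,\tag{7}
$$
where the second inequality uses (2). We claim that
$$
m_j\xi_{I,u}^2\le C\big(\beta_l\nu_{I,u}+\Lambda\mu_j(I)\big).\tag{8}
$$
If $\beta_l\ge\Lambda/m_j$, this follows from (2) and (7). Otherwise $m_j\xi_{I,u}^2\le m_j\mu_j(I)^2\le C\Lambda\mu_j(I)$.

**A decreasing budget.** To a thinning step at level $l$ that starts with excess $\kappa$, attach the number $\omega:=2^{-l}k/\kappa$. A light entry satisfies $\beta_lw_{I,u}T_u\le2k\bar T/\kappa$, and consequently
$$
\beta_lw_{I,u}\le400\,\omega,\qquad\beta_l^2w_{I,u}T_u\le2\omega\bar T/N.\tag{9}
$$
For the first inequality, use $T_u\ge\bar T/2$ when $l=0$. When $l\ge1$, use $w_{I,u}\le1$ and $\kappa\le400kN$.

Within a level, the starting excesses exceed $200kN$ and decrease by a factor of at least $16/15$ at each step. The numbers $\omega$ of level $l$ therefore sum to at most $16\beta_l/200\le\beta_l/2$.

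Define a budget $b$ that is set to $\beta_l$ at the start of level $l$ and lowered by $\omega$ at each step. During level $l$ it stays in $[\beta_l/2,\beta_l]$, so it never increases.

**The potential.** Put
$$\Delta(w):=\langle w,\xi\rangle=R_j(w)-\widehat R_j(w),\qquad Z(w):=\langle w,\nu\rangle\ge0.$$
By additivity, neither quantity changes when blocks are split. For $\lambda\in\mathbb R$, let $a:=\lambda^2/m_j$ and
$$\Phi:=\lambda\Delta(w)+Bab\,Z(w),$$
where $B$ is an absolute constant chosen below.

Consider one thinning step and condition on the past. Set $\theta:=\lambda\xi+Ba(b-\omega)\nu$. The new potential is $\Phi^+=\langle w^+,\theta\rangle$, while $\langle w,\theta\rangle=\Phi-Ba\omega Z(w)$. By (8), (9) and $\nu_{I,u}\le T_u$, every light entry satisfies
$$
\begin{aligned}
w_{I,u}^2\theta_{I,u}^2&\le2\lambda^2w_{I,u}^2\xi_{I,u}^2+2B^2a^2\beta_l^2w_{I,u}^2\nu_{I,u}^2\\
&\le a\omega\,w_{I,u}\nu_{I,u}\big(C_1+4B^2a\bar T/N\big)+C_1a\Lambda\,w_{I,u}\,\mu_j(I),
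\end{aligned}
$$
where $C_1$ does not depend on $B$. Choose $B:=512C_1+1$, and assume that
$$a\le N/(2048B^2\bar T).\tag{10}$$
Since $\sum_{I,u}w_{I,u}\mu_j(I)=2$, we obtain
$$512\sum_{\text{light}}w_{I,u}^2\theta_{I,u}^2\le Ba\omega Z(w)+Ca\Lambda.$$
By (4), $\mathbb Ee^{\Phi^+}\le e^{\Phi+Ca\Lambda}$.

**Conclusion.** Let $w^0$ and $w^*$ be the first and last tables. They have the same empirical risks. Initially $bZ\le\bar T/N$, at the end $bZ\ge0$, and there are at most $C\Lambda$ steps. Hence
$$
\mathbb E\exp\big(\lambda(R_j(w^*)-R_j(w^0))\big)\le\exp\big(Ca(\bar T/N+\Lambda^2)\big).
$$
Take $\lambda=\pm c\sqrt{m_j/(\bar T/N+\Lambda)}$, with $c$ small enough for (10). The right-hand side is then at most $e^{C\Lambda}$. By Markov's inequality, with probability at least $1-\delta/(8k)$,
$$
|R_j(w^*)-R_j(w^0)|\le C\Lambda\sqrt{(\bar T/N+\Lambda)/m_j}.
$$

In Line 3, $R_j(g)$ is a sum of independent terms in $[0,P_j(I)]$ and has mean $R_j(w^*)$. Since $\beta_L\le1/m$, (7) gives $\sum_IP_j(I)^2\le C\Lambda/m_j$. By Hoeffding's inequality, $|R_j(g)-R_j(w^*)|\le C\Lambda/\sqrt{m_j}$ with probability at least $1-\delta/(8k)$. As $R_j(w^0)=\frac1m\sum_uR_j(v_u)$, a union bound over $j$ completes the proof. ∎

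### A.5 Proof of Theorem 4.1

We use the complete procedure of Section 5.2. The size, the number of quadratic programs and property (i) follow from Proposition 5.4 and Lemma 5.2.

By Lemma 5.1 and Markov's inequality, with probability at least $1-\delta$, the sample is regular and $\mathbb E_{h\sim\pi}e^{W_j(h)}\le2ek/\delta$ for all $j$. Fix such a sample and any $\rho$, and write $\varrho:=d\rho/d\pi$. Each of the following events has probability at least $1-\delta/4$ over $h_1,\dots,h_m$.

1. *The numbers (5) bound the masses.* We have $\mathbb E_\rho[e^{W_j}/\varrho]\le\mathbb E_\pi e^{W_j}$. Markov's inequality and a union bound give $W_j(h_u)\le\ln\varrho(h_u)+3\Lambda$ for all $j,u$. Since also $W_j\le2m$, we get $W_j(h_u)\le t_u\le T_u$.

2. *Their average is small.* Let $X_u:=(t_u-3\Lambda)/(2m)\in[0,1]$. We have $\mathbb E_\rho\ln^+\varrho\le\mathrm{KL}(\rho\|\pi)+1$, and $e^t\le1+2t$ on $[0,1]$. Hence $\mathbb Ee^{\sum_uX_u}\le e^{\mathrm{KL}(\rho\|\pi)+1}$. Since $\bar T=4\sum_uX_u+6\Lambda$, Markov's inequality gives $\bar T\le C(\mathrm{KL}(\rho\|\pi)+\Lambda)$.

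3. *The voters represent $\rho$.* By Hoeffding's inequality, $|\frac1m\sum_uR_j(h_u)-R_j(G_\rho)|\le C\sqrt{\Lambda/m}$ for all $j$.

Also $T_u\ge\bar T/2$ by construction. Proposition 5.4 and the triangle inequality give (ii). ∎

### A.6 Proof of Theorem 4.3

Let $\theta_u:=-1+(2u-1)/m$ for $u=1,\dots,m$. For $r\le m$, let $\mathcal V_r$ be the set of maps
$$(b_1,\dots,b_r)\mapsto\operatorname{sign}\Big(\sum_i\alpha_ib_i-\theta_u\Big),\qquad\alpha_i\in[0,1]\cap m^{-2}\mathbb Z,\quad u\le m.$$
Then $|\mathcal V_r|\le e^{Cr\Lambda}$, and $\mathcal V_1$ contains the identity.

**Masses of votes.** By Lemma 5.1, Markov's inequality and a union bound, the following holds with probability at least $1-\delta$. The sample is regular and, for all $j$, $r$ and $\varphi\in\mathcal V_r$,
$$\mathbb E_{(h_1,\dots,h_r)\sim\pi^{r}}\exp W_j(\varphi(h_1,\dots,h_r))\le e^{Cr\Lambda}.$$
Fix such a sample and any $\rho$, and draw $h_1,\dots,h_m$ independently from $\rho$.

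Each of the at most $m^r$ tuples with distinct indices has law $\rho^r$. The change of measure in item 1 of Appendix A.5 and a union bound give, with probability at least $1-\delta/8$,
$$
W_j(\varphi(h_{u_1},\dots,h_{u_r}))\le\sum_{i\le r}\ln\varrho(h_{u_i})+Cr\Lambda
$$
for all $j$, $r$, $\varphi$ and all such tuples. Since $\mathbb E_\rho\varrho=e^{D_2(\rho\|\pi)}$, with probability at least $1-\delta/8$ we also have $\ln\varrho(h_u)\le D_2(\rho\|\pi)+C\Lambda$ for all $u$. With $T:=D_2(\rho\|\pi)+C\Lambda$, it follows that
$$W_j(\varphi(h_{u_1},\dots,h_{u_r}))\le rT.\tag{11}$$
Item 3 of Appendix A.5 holds as before.

**Selecting the voters.** Take the single block $\mathbb R$, uniform weights on $h_1,\dots,h_m$, and $T_u=T$. Apply the thinning step while $\kappa>200(k+N)$.

Light weights are at most $2/\kappa$. By (2) and (11), $\xi_j(h_u;\mathbb R)^2\le CT/m_j$. The exponent in (4) for $\theta=\lambda\xi$ is thus at most $C\lambda^2T/(\kappa m_j)$. Since $\kappa$ decreases geometrically, these exponents always sum to at most $C\lambda^2T/(Nm_j)$.

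The empirical risks are preserved. By the Chernoff bound, with probability at least $1-\delta/4$, each true risk of the mixture therefore moves by at most $C\sqrt{\Lambda T/(Nm_j)}$. We are left with $r\le\min\{m,\,200(k+N)+1\}$ voters, relabeled $h_1,\dots,h_r$, with weights $w_i$.

**Selecting the stumps.** Round each $w_i$ down to $\alpha_i\in m^{-2}\mathbb Z$, and put $v_u:=\operatorname{sign}(\sum_i\alpha_ih_i-\theta_u)$. At every $x$, the fraction of indices $u$ with $v_u(x)=+1$ is within $1/m$ of $\frac12(1+\sum_iw_ih_i(x))$. Predictions are binary, so
$$\Big|\frac1m\sum_uR_j(v_u)-\sum_iw_iR_j(h_i)\Big|\le\frac1m.$$

Run Algorithm 1 on $v_1,\dots,v_m$ with $T_u=rT$, which is valid by (11), and with $rN$ in place of $N$. By Proposition 5.4, with probability at least $1-\delta/4$, it adds an error of at most $C\Lambda\sqrt{(T/N+\Lambda)/m_j}$.

The output is $\operatorname{sign}(\sum_i\alpha_ih_i(x)-\theta(s(x)))$, where $\theta(\cdot)$ is a left-continuous step function with at most $CkrN\ln m$ jumps. Such a function is a constant plus one weighted stump per jump, so the output has the form (1). Adding the errors and the failure probabilities proves the theorem. ∎

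### A.7 Proof of Corollary 4.4

Let $t(x):=\sum_i\alpha_if_i(x)$. In each family, $G_\rho$ predicts $+1$ with probability $\psi(t(x))$ for a nondecreasing function $\psi$:

- for the Categorical family, $\psi(t)=(1+t)/2$;
- for the Dirichlet family, $\psi(t)$ is the probability that a $\mathrm{Beta}\big(\frac{\|\alpha\|_1+t}2,\frac{\|\alpha\|_1-t}2\big)$ variable exceeds $\frac12$;
- for the Gaussian family, $\psi(t)$ is the standard normal distribution function at $t/\sqrt n$.

Let $v_u(x)=+1$ exactly when $\psi(t(x))>(2u-1)/(2m)$. Since $t(x)$ takes finitely many values, $v_u=\operatorname{sign}(t-\theta_u)$ for some real $\theta_u$. The uniform mixture of the $v_u$ has risks within $1/m$ of those of $G_\rho$.

There are at most $2^{n^2+1}$ threshold functions on $\{-1,+1\}^n$ (Muroga, 1971). By Lemma 5.1 and a union bound, with probability at least $1-\delta$, the sample is regular and every threshold function $v$ of $f_1,\dots,f_n$ has $\max_jW_j(v)\le C(n^2+\Lambda)$. Apply Proposition 5.4 with $T_u=C(n^2+\Lambda)$ and $N=n^2$. The output is a vote, as in Appendix A.6. ∎

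## B Proofs of the Lower Bounds

In both proofs $\mathcal D$ is drawn at random, and a fixed distribution is then obtained by averaging.

### B.1 Proof of Theorem 6.1

Let $X=\sum_ia_i\sigma_i$ with independent uniform signs $\sigma_i$. Then $\mathbb EX^4\le3\|a\|^4$. The Paley–Zygmund inequality and symmetry give, for every constant $t$,
$$\mathbb P\big(|t+X|\ge\|a\|/2\big)\ge3/32.\tag{12}$$
Let $s$ be uniform on $(0,k]$, and let group $j$ be $\{s\in(j-1,j]\}$.

**Case $n\ge kK$.** It suffices to force an error of $c\sqrt{k/m}$. Let $\rho=\pi$ be uniform on the two constant classifiers, so that $R_j(G_\rho)=1/2$. Divide each group into $B=\lceil4m/k\rceil$ equal cells, and give each cell an independent uniform label.

At most $m+n\le2m$ cells contain a sample point or a cut of $g$. Hence some group has at least $B/2$ cells with neither. Condition on $S$, on $g$ and on all other labels. Each of these cells contributes an independent term $\pm1/(2B)$ to the centered risk of that group. By (12), the error is at least $c/\sqrt B$ with constant probability.

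**Case $n<kK$.** Put $\gamma:=\frac14\sqrt{kK/m}\le\frac14$. It suffices to force an error of $c\gamma\sqrt{k/n}$.

Let $M:=\lfloor8ne^K\rfloor$ and $x=(s,b_1,\dots,b_M)$ with $b_i\in\{-1,+1\}$. The voters are $h_i(x)=b_i$, the prior is uniform, and the label is always $+1$. Each voter has an independent uniform *type* $(J_i,\sigma_i)\in\{1,\dots,k\}\times\{-1,+1\}$. Given $s$, the bits are independent, and $b_i$ has mean $\sigma_i\gamma$ in group $J_i$ and mean $0$ elsewhere.

Condition on the sample scores and assume that all $m_j\le2m/k$. This has probability at least $1/2$, since $m/k\ge C\ln(2k)$. The *column* of a voter is its vector of $m$ predictions on the sample. Let $Q$ be the uniform distribution on the columns whose sum over each group is at most $\gamma m/k$ in absolute value. By Hoeffding's inequality, these form a fraction at least $1-2ke^{-K/64}\ge\frac12$ of all columns.

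Since $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, each such column has probability at least
$$2^{-m}e^{-3\gamma^2m/k}=2^{-m}e^{-3K/16}$$
under every type. Thus the law of a column dominates $e^{-K/2}Q$, whatever the type. We may therefore generate the columns so that each voter is *blind* with probability $e^{-K/2}$, independently of its type, and blind voters have columns drawn from $Q$.

Draw $J$ uniformly from $\{1,\dots,k\}$. The number of blind voters with $J_i=J$ is binomial with mean at least $32n$. It is at least $8n$ with probability at least $1/2$. On this event, let $U$ be a uniformly random set of $8n$ of these voters, and let $\rho$ be uniform on $U$. Then $\mathrm{KL}(\rho\|\pi)=\ln(M/8n)\le K$.

Two operations preserve the joint law and leave $(S,U)$ unchanged. The first applies a common permutation to $J$ and to the $J_i$ of all blind voters. The second flips the signs $\sigma_i$ of any blind voters. Hence, given $S$, $U$ and $g$, the variables $J$ and $(\sigma_i)_{i\in U}$ are independent and uniform.

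The intervals of $g$ meet the groups at most $n+k\le2n$ times in total. So with probability at least $1/2$, group $J$ meets at most $4n/k$ intervals. Let $w_i$ be the fraction of group $J$ assigned to $h_i$. Then
$$
R_J(g)-R_J(G_\rho)=-\frac\gamma2\sum_{i\in U}\sigma_i\Big(w_i-\frac1{8n}\Big),\qquad
\sum_{i\in U}\Big(w_i-\frac1{8n}\Big)^2\ge\frac k{4n}-\frac1{8n}\ge\frac k{8n}.
$$
By (12), the error is at least $c\gamma\sqrt{k/n}$ with constant probability.

In both cases the rule fails with constant probability over $\mathcal D$, $S$, $\rho$ and its own draws. Averaging gives the statement. ∎

### B.2 Proof of Theorem 6.2

**The instance.** Let $B:=\lfloor e^K\rfloor$. Let $s$ be uniform on $[0,1]$, which we divide into $2m$ equal cells. For each cell $e$, each $j\le k$ and each $i\le B$, draw an independent sign $b_{j,i}(e)$. These signs specify $\mathcal D$.

An input consists of $s$, the signs of its cell, independent uniform attributes $a_1,\dots,a_k\in\{-1,+1\}$, and an independent fair coin. Voter $(j,i)$ outputs $a_j$ on heads and $b_{j,i}$ on tails. The risks are
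$$R_0(h)=\mathbb P[h(x)=+1],\qquad R_j(h)=\mathbb P[h(x)=a_j]\quad(1\le j\le k).$$
Note that $|2R_j-1|$ is the Demographic Parity gap for attribute $a_j$.

For $\tau\in\{1,\dots,B\}^k$, let $\rho_\tau$ be uniform on the $k$ voters $(j,\tau_j)$. Then $\mathrm{KL}(\rho_\tau\|\pi)=\ln B\le K$.

**All voters must be used.** Condition on $S$. This fixes the output $g_\tau$ for every $\tau$. The signs of the *unseen* cells, which contain no sample point, remain independent and uniform.

If $g_\tau$ uses voter $(j,\tau_j)$ on a set of length $w_j$, then $R_j(g_\tau)-R_j(G_{\rho_\tau})=(w_j-1/k)/4$. If some $w_j$ exceeds $2/k$, the error exceeds $1/(4k)\ge\frac14\sqrt{kK/m}$ and we are done. So assume that $w_j\le2/k$ for all $j$ and $\tau$.

Let $r_{j,\tau}$ count the unseen cells that $g_\tau$ assigns entirely to voter $(j,\tau_j)$. At least $m$ cells are unseen and at most $m/2$ are cut. Therefore
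$$r_{j,\tau}\le4m/k,\qquad\sum_jr_{j,\tau}\ge m/2.$$
Let $\phi_{j,\tau}(e)$ be the fraction of cell $e$ assigned to that voter. Then
$$
R_0(g_\tau)-R_0(G_{\rho_\tau})=\frac1{8m}\Big(d_\tau+\sum_jX_{j,\tau}\Big),\qquad
X_{j,\tau}:=\sum_{e\text{ unseen}}\Big(\phi_{j,\tau}(e)-\frac1k\Big)b_{j,\tau_j}(e),
$$
where $d_\tau$ is determined by $S$.

**Some posterior overfits wherever its voters are used.** Put $\gamma:=\frac14\sqrt{kK/m}$, and let $E_{j,\tau}$ be the event
$$\operatorname{sign}(d_\tau)\,X_{j,\tau}\ge\gamma\,r_{j,\tau}/2.$$
We use the standard bounds $2^{-r}\binom ri\ge\exp(-r\,\mathrm{kl}(\frac ir\|\frac12))/(r+1)$ and $\mathrm{kl}(p\|\frac12)\le(2p-1)^2$, with $i=\lceil(1+\gamma)r/2\rceil$. They show that a sum of $r$ independent signs is at least $\gamma r$ with probability at least $\exp(-2\gamma^2r-8)/(r+1)$.

The variable $X_{j,\tau}$ is $1-1/k\ge\frac12$ times such a sum, with $r=r_{j,\tau}$, plus an independent symmetric remainder. Hence
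$$\mathbb P(E_{j,\tau})\ge q:=\frac{\exp(-K/2-8)}{4m+2}.$$
Define
$$Y:=B^{-k}\sum_\tau\prod_j\frac{\mathbf 1[E_{j,\tau}]}{\mathbb P(E_{j,\tau})}.$$
The event $E_{j,\tau}$ depends only on the signs of voter $(j,\tau_j)$, so $\mathbb EY=1$. In the term of $\mathbb EY^2$ indexed by $(\tau,\tau')$, coordinate $j$ contributes a factor $1$ if $\tau_j\ne\tau_j'$, and at most $1/q$ otherwise. Since $K\ge C\ln m$ and $k\le m$,
$$\mathbb EY^2\le\Big(1+\frac1{Bq}\Big)^k\le2 .$$
By the Cauchy–Schwarz inequality, $\mathbb P(Y>0)\ge1/2$. When $Y>0$, some $\tau$ satisfies all $k$ events. Its error is at least $\frac1{8m}\cdot\frac\gamma2\cdot\frac m2=\gamma/32$. This proves the lower bound.

**The converse.** Let $\mathcal H$ be finite. By Lemma 5.1, with probability at least $1-\delta$, the sample is regular and $W_j(h)\le\ln|\mathcal H|+C\Lambda$ for all $j$ and $h\in\mathcal H$. By (2) and the Cauchy–Schwarz inequality, every gated classifier of size $n$ then satisfies
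$$|R_j(g)-\widehat R_j(g)|\le C\sqrt{n(\ln|\mathcal H|+\Lambda)/m_j}.$$
By averaging, every Gibbs classifier satisfies the same bound with $n=1$.

Now consider the complete procedure with $N=1$ and a uniform prior. With positive probability, sampling the voters changes each empirical risk by at most $C\sqrt{\Lambda/m}$. Thinning changes none. Line 3 affects at most $200k$ blocks, so by (7) it changes $\widehat R_j$ by at most $400k/m_j$.

Hence some gated classifier of size $O(k\log m)$, with voters in the support of $\rho$ and cuts at sample scores, has all its empirical risks within $C\sqrt{\Lambda/m}+400k/m_j$ of those of $G_\rho$. There are finitely many candidates. The rule returns the first suitable one in a fixed order, and the triangle inequality gives the stated error. ∎
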